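\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\Nt}{N_{\mathrm{t}}}
\newcommand{\Nr}{N_{\mathrm{r}}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Arg}{Arg}

\begin{document}

\title{The Full-CSI Capacity of the Square Mar\v{c}enko--Pastur
MIMO Channel Is a Shannon Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With full channel state information at the transmitter (CSIT), the capacity of a multiple-input multiple-output (MIMO) link is a maximum of Shannon transforms, and the maximizer changes with the signal-to-noise ratio (SNR). We ask whether this maximum is itself a Shannon transform, that is, whether one fixed spectrum without power control gives the same capacity at every SNR. For the independent Rayleigh channel in the large-antenna limit, the answer is yes at the square aspect ratio and no at every other ratio. At the square ratio the channel need not even be changed. A deterministic diagonal covariance, independent of the channel and of the SNR and carrying four times the nominal power, reproduces the entire full-CSIT curve. For large products of independent Rayleigh matrices, the capacity is a Shannon transform exactly when the smallest dimension is asymptotically attained at least twice. For scalar Nakagami-$m$ fading, it is one exactly when $m\le2$. As applications, we obtain a series for the square-channel capacity that is explicit in the SNR and converges at every SNR, and we show that only at the square ratio does the capacity always respect the single-antenna ranking of shadowing laws.
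\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Motivation and prior work}
A link whose eigenmodes have gain $X$ and equal power $s$ carries
\begin{align}
\cV_X(s)=\E[\log(1+sX)]
\end{align}
nats per mode. This is the Shannon transform of $X$ \cite{TV}. With full CSIT, the transmitter waterfills \cite{Telatar,GV}, and the capacity becomes the upper envelope of a family of Shannon transforms. An envelope need not share the properties of its members. For instance, a Shannon transform is analytic in $s$, while the waterfilling capacity of a fixed matrix loses analyticity whenever a new mode switches on.

Akrout and Heath \cite{AH} recently expressed the SNR and the full-CSIT capacity of the large square Rayleigh channel as explicit functions of one angle. Earlier asymptotic formulas based on a similar substitution appear in \cite{Dai}. In \cite{AH} the square ratio is the difficult case, because the water never covers the whole spectrum, and the capacity is not obtained as a function of the SNR itself. Yet the same feature means that the square channel has no threshold SNR at which analyticity breaks. It is therefore natural to ask whether its waterfilling capacity is the Shannon transform of some other spectrum.

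We have not found this question in the literature. The closest work is that of Rajan and Tepedelenlio\u{g}lu \cite{RT}, who order fading laws by their Shannon transforms and relate that order to Thorin--Bernstein functions. We use two known tools: an inversion principle due to Bercovici and Voiculescu \cite{BV} and to Uchiyama \cite{Uchiyama}, and Bondesson's theory of hyperbolic complete monotonicity \cite{Bondesson}.

\subsection{Contributions}
We answer the question for Rayleigh channels and their products in the large-antenna limit, and for a class of scalar fading laws.
\begin{itemize}
\item The full-CSIT capacity of the Rayleigh channel is a Shannon transform if and only if the channel is square. It then equals the mutual information of the same channel under one fixed power profile. The profile is unique, with arithmetic mean $4$, geometric mean $1$, and harmonic mean $\pi^2/16$ (Propositions~\ref{prop:crit} and~\ref{prop:main}).
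\item We give a necessary and sufficient condition for gains whose shifted reciprocal has a hyperbolically completely monotone density. It settles Nakagami fading and all products of independent Rayleigh matrices (Propositions~\ref{prop:hcm} and~\ref{prop:prod}).
\item Whenever the capacity is a Shannon transform, it has a series expansion that converges at every SNR, with an explicit error bound. The property is also equivalent to preserving the order of \cite{RT} among shadowing laws (Propositions~\ref{prop:series} and~\ref{prop:order}).
\end{itemize}

\subsection{Outline}
Section~\ref{sec:model} fixes notation and tools. Section~\ref{sec:crit} rules out the non-square ratios, and Section~\ref{sec:square} constructs the profile for the square one. Section~\ref{sec:general} treats other channels, and Section~\ref{sec:cons} gives the two applications. A numerical check and closing remarks follow.

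\section{Background on waterfilling and Pick functions}\label{sec:model}
Our question concerns the analytic continuation of the water level to complex SNR. We first write the capacity in terms of that level and then recall the relevant class of analytic functions.

\subsection{System model and waterfilling solution}
The Rayleigh channel $\bH\in\bbC^{\Nr\times\Nt}$ has independent zero-mean complex Gaussian entries of variance $1/\Nt$, and $\Nt/\Nr\to\beta\in(0,\infty)$. Let $\lambda>0$ follow the limiting law of the nonzero eigenvalues of $\bH^*\bH$. More generally, $\lambda$ may be any positive gain with $\E[\log(1+\lambda)]<\infty$, such as that of a scalar fading channel with power control over time \cite{GV}. Let $b\le\infty$ be the upper end of its support.

At SNR $s>0$, the water level $\kappa=\kappa(s)>1/b$ and the capacity per mode are given by
\begin{align}\label{eq:wf}
s=\E\big[(\kappa-1/\lambda)^+\big],\qquad
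\C(s)=\E\big[(\log\kappa\lambda)^+\big].
\end{align}
Since $\dd s=\PP(\lambda>1/\kappa)\dd\kappa$ and $\dd\C=\dd s/\kappa$, we have $\C'=1/\kappa$. Also, $\C(0^+)=0$, and
\begin{align}\label{eq:y}
s\,\C'(s)=\frac{s}{\kappa}=\E\Big[\Big(1-\frac1{\kappa\lambda}\Big)^{\!+}\Big]
\end{align}
increases from $0$ to $1$.

We say that $\C$ \emph{is a Shannon transform} if $\C(s)=\int\log(1+sx)\,\mu(\mathrm dx)$ for all $s>0$ and some positive measure $\mu$ on $(0,\infty)$. Rescaling the rate or the SNR does not affect this property, so normalizing per antenna instead of per mode changes nothing. By \eqref{eq:y}, our normalization forces $\mu$ to be a probability law.

\subsection{Pick functions}
Write $\bbC^\pm$ for the open upper and lower half-planes, and $\Log$, $\Arg$ for principal branches. A real function $h$ on an open interval $I$ is \emph{Pick on $I$} if it extends analytically to $\bbC^+\cup I\cup\bbC^-$ with $\Im h\ge0$ on $\bbC^+$. Pick functions are nondecreasing. They are closed under positive combinations, composition, and pointwise limits on $I$ \cite{Donoghue}. The nonnegative Pick functions on $(0,\infty)$ are exactly
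\begin{align}\label{eq:cbf}
h(s)=\alpha_0+\alpha_1s+\int_{(0,\infty)}\frac{s}{s+r}\,\sigma(\mathrm dr),
\end{align}
where $\alpha_0,\alpha_1\ge0$ and $\sigma$ is a positive measure with $\int\sigma(\mathrm dr)/(1+r)<\infty$. If $h\ne0$ has this form, so does $s/h(s)$ \cite[Chs.~6--7]{SSV}. In particular, a Pick function that increases from $0$ to $1$ on $(0,\infty)$ can be written as
\begin{align}\label{eq:prob}
h(s)=\E\Big[\frac{sX}{1+sX}\Big]
\end{align}
for a positive random variable $X$. Stieltjes inversion shows that $h$ determines the law of $X$.

We will twice use the following \emph{winding rule}, a case of the argument principle. Let $\Lambda$ be analytic on a closed Jordan region. Suppose the boundary splits, counterclockwise, into four arcs on which $\Lambda-\zeta$ has negative imaginary part, positive real part, positive imaginary part, and negative real part, in that order. Then $\Lambda=\zeta$ has exactly one root in the region, and the root is simple.

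The next lemma is known \cite{BV,Uchiyama}. We include a short proof.

\begin{lemma}[Inversion]\label{lem:inv}
If $h$ is Pick on $(0,\infty)$, then $z\mapsto ze^{h(z)}$ is an increasing bijection of $(0,\infty)$ whose inverse is Pick.
\end{lemma}
\begin{proof}
The map is an increasing bijection because $h$ is nondecreasing. Replace $h(z)$ by $h\big((z+\epsilon)/(1+\epsilon z)\big)$ with $0<\epsilon<1$. The corresponding inverses converge pointwise as $\epsilon\to0$, so we may assume that $h$ is analytic at $0$ and at $\infty$.

Fix $s\in\bbC^+$ and $\alpha\in(\Arg s,\pi)$. Consider $\Lambda(z)=\Log z+h(z)$ on the region $\{r\le|z|\le1/r,\ 0\le\Arg z\le\alpha\}$. We have $\Im\Lambda=0$ on the real side and $\Im\Lambda\ge\alpha$ on the opposite side. As $r\to0$, $\Re\Lambda$ tends to $+\infty$ on the outer arc and to $-\infty$ on the inner arc. Apply the winding rule and let $r\to0$ and $\alpha\to\pi$. It follows that $\Lambda(z)=\Log s$ has a unique root $z(s)\in\bbC^+$. The root is simple, hence analytic in $s$. Near the positive axis it agrees with the local inverse of $ze^{h(z)}$, because that map has positive derivative there.
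\end{proof}

\section{The obstacle at the non-square ratios}\label{sec:crit}
A waterfilling capacity with a nonconstant gain can be a Shannon transform only if the channel has enough weak modes. The following criterion makes this quantitative.

\begin{proposition}[Water-level criterion]\label{prop:crit}
The capacity $\C$ is a Shannon transform if and only if $\kappa$ is Pick on $(0,\infty)$. In that case, unless $\lambda$ is constant,
\begin{align}\label{eq:nec}
\lim_{t\downarrow0}\,t^{-2}\,\PP(\lambda\le t)\in(0,\infty].
\end{align}
\end{proposition}
\begin{proof}
If $\C$ is a Shannon transform, then $\C'(s)=\int\mu(\mathrm dx)/(s+1/x)$ maps $\bbC^+$ into $\bbC^-$, so $\kappa=1/\C'$ is Pick. Conversely, if $\kappa$ is Pick, so is $s/\kappa$. By \eqref{eq:y} and \eqref{eq:prob}, $\C'=\cV_X'$ for some $X$, and hence $\C=\cV_X$.

Now write $\kappa$ in the form \eqref{eq:cbf}. Since $s/\kappa\to1$, we have $\alpha_1=1$. With $t=1/\kappa(s)$,
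\begin{align}
\frac{\PP(\lambda\le t)}{\PP(\lambda>t)}=\kappa'(s)-1=\int\frac{r\,\sigma(\mathrm dr)}{(s+r)^2}.
\end{align}
If $\sigma=0$, then $\lambda=b$ almost surely. Otherwise, $s^2$ times the right side increases to $\int r\,\sigma(\mathrm dr)\in(0,\infty]$ as $s\to\infty$. Since $st\to1$, this gives \eqref{eq:nec}.
\end{proof}

For $\beta\ne1$, the nonzero part of the Mar\v{c}enko--Pastur law has a density on an interval bounded away from the origin. Condition \eqref{eq:nec} fails, so no non-square Rayleigh channel has a full-CSIT capacity that is a Shannon transform.

\section{A fixed power profile at $\beta=1$}\label{sec:square}
At the square ratio we prove more than the existence of an equivalent spectrum: we realize it on the channel $\bH$ itself. The construction continues the angle of \cite{AH} into the complex plane, well beyond the range that describes a physical cutoff.

\subsection{The equation for the profile}
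Let $\theta_0$ be the cutoff angle of \cite{AH}, and put $u=\pi-2\theta_0\in(0,\pi)$. At $\beta=1$, $\lambda$ has the law of $2+2\cos v$, where $v$ has density $(1-\cos v)/\pi$ on $(0,\pi)$. Evaluating \eqref{eq:wf} gives the parametrization of \cite[Prop.~1]{AH} in the form
\begin{align}
1/\kappa=t(u)&\triangleq2+2\cos u,\label{eq:t}\\
s\,\C'(s)=Y(u)&\triangleq\frac{(2+\cos u)\,u-3\sin u}{\pi},\label{eq:Y}
\end{align}
with $s=Y(u)/t(u)$. We have $Y(0)=0$, $Y(\pi)=1$, and
\begin{align}\label{eq:Yp}
Y'(u)=\frac4\pi\sin\frac u2\Big(\sin\frac u2-\frac u2\cos\frac u2\Big)>0
\end{align}
for $0<u<2\pi$.

Take $\Nt=\Nr=N$. Let $\bPhi_N$ be deterministic nonnegative diagonal matrices. We say that they have \emph{profile} $\phi$ if the empirical law of their diagonal entries converges to the law of $\phi$ and $\tr\{\bPhi_N\}/N$ stays bounded. By \cite{SB} (see also \cite{TV}), the spectrum of $\bH\bPhi_N\bH^*$ then converges almost surely to the law of a variable $X$ for which $\eta=\E[1/(1+sX)]$ solves
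\begin{align}\label{eq:SB}
1-\eta=\E\Big[\frac{s\eta\phi}{1+s\eta\phi}\Big].
\end{align}
The positive root is unique, since the left side decreases in $\eta$ and the right side does not. The mean eigenvalue is at most $\|\bH\|^2\tr\{\bPhi_N\}/N$, which is almost surely bounded. By uniform integrability, almost surely,
\begin{align}\label{eq:logdet}
\tfrac1N\log\det(\bI+s\,\bH\bPhi_N\bH^*)\to\cV_X(s)
\end{align}
for all $s>0$.

Because $s\cV_X'(s)=1-\eta$, we have $\cV_X=\C$ exactly when $\eta=1-Y(u)$ solves \eqref{eq:SB} at $s=Y(u)/t(u)$ for every $u$. Define $T$ on $(0,1)$ by
\begin{align}\label{eq:T}
T(y)=\frac{(1-y)^2}{t(u)},\qquad y=Y(u).
\end{align}
The requirement on $\phi$ then reads
\begin{align}\label{eq:profile}
\E\Big[\frac{\gamma\phi}{1+\gamma\phi}\Big]=y
\quad\text{at}\quad\gamma=\frac{y}{1-y}\,T(y)
\end{align}
for all $y\in(0,1)$. The difficulty is to show that a probability law satisfies \eqref{eq:profile}.

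\subsection{Continuation in the angle}
By Lemma~\ref{lem:inv}, the following property of $T$ will suffice.

\begin{proposition}[Pick property]\label{prop:T}
The function $\log T$ is Pick on $(0,1)$.
\end{proposition}
\begin{proof}
We work in the half-strip
\[
\Sigma=\{u:\ 0<\Re u<5\pi/2,\ \Im u>0\}.
\]
For $v>0$, let
\[
p(v)=\frac{(2+\cosh v)v-3\sinh v}{\pi}
=\sum_{k\ge2}\frac{(2k-2)\,v^{2k+1}}{\pi\,(2k+1)!},
\]
which is positive. Substitution in \eqref{eq:Y} gives
\begin{align}
Y(\jj v)&=\jj\,p(v),\label{eq:left}\\
Y(2\pi+\jj v)&=4+2\cosh v+\jj\,p(v),\label{eq:mid}\\
\Im Y(\tfrac{5\pi}2+\jj v)&=\tfrac2\pi v-\tfrac52\sinh v<0.\label{eq:right}
\end{align}
Moreover, $Y(u)\sim u^5/(60\pi)$ as $u\to0$. As $v\to\infty$, uniformly in $x\in[0,5\pi/2]$,
\begin{align}\label{eq:top}
Y(x+\jj v)=\frac{ve^v}{2\pi}\,e^{\jj(\pi/2-x)}\big(1+O(1/v)\big).
\end{align}

\emph{Step 1: a logarithm of $Y$.} Truncate $\Sigma$ at a large height and remove a small quarter disc at the origin. Follow $\arg Y$ counterclockwise around the boundary.

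On the real side $Y>0$, by \eqref{eq:Yp} and because $(2+\cos u)u>3$ for $u>3$. We take the argument there to be $0$. On the right side it stays in $(-\pi,0)$ by \eqref{eq:right}, so it ends at $o(1)$ by \eqref{eq:top}. Along the top it equals $5\pi/2-\Re u+o(1)$. It is $5\pi/2$ on the left side by \eqref{eq:left}, and it returns to $0$ along the small arc.

The net change is zero, so $Y$ has no zeros in $\overline\Sigma\setminus\{0\}$. Let $\Lambda=\log Y$ be the branch with the arguments just listed. Its imaginary part is bounded. By \eqref{eq:mid}, $0<\Im\Lambda<\pi/2$ on the ray $\Re u=2\pi$, $\Im u>0$. We use the minimum principle for bounded harmonic functions, which permits finitely many exceptional boundary points. It gives
\begin{align}\label{eq:pos}
\Im\Lambda(u)>0\quad\text{for }0\le\Re u\le2\pi,\ \Im u>0.
\end{align}

\emph{Step 2: the inverse of $Y$.} Fix $y\in\bbC^+$. We have $\Im\Lambda\le0$ on the real and right sides and $\Im\Lambda=5\pi/2$ on the left side. Also, $\Re\Lambda\to+\infty$ on the top and $\Re\Lambda\to-\infty$ on the small arc. By the winding rule, $\Lambda(u)=\Log y$ has a unique root $U(y)\in\Sigma$, and $U$ is analytic on $\bbC^+$. By \eqref{eq:Yp} and uniqueness, $U$ continues the real inverse of $Y:(0,\pi)\to(0,1)$.

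\emph{Step 3: the sign.} Since $t(u)=e^{-\jj u}(1+e^{\jj u})^2$, the continuation of $\log T$ to $\bbC^+$ is
\[
2\Log(1-y)+\jj U(y)-2\Log\big(1+e^{\jj U(y)}\big).
\]
Its imaginary part is the bounded harmonic function
\begin{align}\label{eq:imT}
2\Arg(1-y)+A(U(y)),
\end{align}
where $A(u)=\Re u-2\Arg(1+e^{\jj u})$. For $0<r<1$, $\Arg(1+re^{\jj x})$ is at most $x/2$ on $[0,\pi]$ and at most $0$ on $[\pi,2\pi]$. Also $A(u+2\pi)=A(u)+2\pi$. Hence $A\ge0$ on $\Sigma$, and $A\ge2\pi$ on the part of $\Sigma$ where $\Re u\ge2\pi$.

Let $y\in\bbC^+$ tend to a real point $y_*\ne1$. If $y_*<1$, then $\Arg(1-y)\to0$, so \eqref{eq:imT} has nonnegative lower limit.

If $y_*>1$, then $2\Arg(1-y)\to-2\pi$. By \eqref{eq:top}, $U(y)$ stays bounded. Each of its limit points $u_*$ satisfies $Y(u_*)=y_*$ and $\Im\Lambda(u_*)=0$. By \eqref{eq:pos} and \eqref{eq:Yp}, either $\Re u_*>2\pi$, or $u_*$ is real and lies in $(\pi,2\pi]$. In the first case $A\ge2\pi$ near $u_*$. In the second, $A$ is continuous at $u_*$ with value $u_*-2(u_*/2-\pi)=2\pi$. So the lower limit of \eqref{eq:imT} is again nonnegative.

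The minimum principle, with exceptional points $1$ and $\infty$, shows that \eqref{eq:imT} is nonnegative on $\bbC^+$.
\end{proof}

\subsection{The full-CSI capacity from a fixed covariance}
We can now solve \eqref{eq:profile}.

\begin{proposition}[Fixed profile]\label{prop:main}
Let $\beta=1$. There is a positive random variable $\phi$ such that, for every sequence $\bPhi_N$ with profile $\phi$, almost surely
\begin{align}\label{eq:main}
\lim_{N\to\infty}\frac1N\log\det(\bI+s\,\bH\bPhi_N\bH^*)=\C(s)
\end{align}
for all $s>0$. In particular, $\C$ is a Shannon transform. The law of $\phi$ is unique, is determined by \eqref{eq:profile}, and satisfies
\begin{align}\label{eq:means}
\E[\phi]=4,\qquad\E[\log\phi]=0,\qquad\E[1/\phi]=\frac{16}{\pi^2}.
\end{align}
\end{proposition}
\begin{proof}
With $z=y/(1-y)$, the second relation in \eqref{eq:profile} is $\gamma=ze^{h(z)}$, where $h(z)=\log T(z/(1+z))$. Proposition~\ref{prop:T} makes $h$ Pick on $(0,\infty)$. By Lemma~\ref{lem:inv}, $z$ is a Pick function of $\gamma\in(0,\infty)$. So is $y=z/(1+z)$, which increases from $0$ to $1$. Now \eqref{eq:prob} gives a unique law satisfying \eqref{eq:profile}, and \eqref{eq:logdet} gives \eqref{eq:main}.

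By monotone convergence in \eqref{eq:profile},
\begin{align*}
\E[\phi]&=\lim_{\gamma\to0}\frac y\gamma=\lim_{u\to0}\frac{t(u)}{1-Y(u)}=4,\\
\E[1/\phi]&=\lim_{\gamma\to\infty}\gamma(1-y)=T(1^-)=\frac{16}{\pi^2}.
\end{align*}
The last step uses $Y'(\pi)=4/\pi$ and $t(u)\sim(\pi-u)^2$. Finally, we have the standard identity \cite{TV}
\[
\cV_X(s)=\E[\log(1+s\eta\phi)]-\log\eta+\eta-1,
\]
which can be checked by differentiating and using \eqref{eq:SB}. As $s\to\infty$, $\eta\to0$ and $s\eta=\gamma\to\infty$, so $\C(s)-\log s\to\E[\log\phi]-1$. By \eqref{eq:wf}, this limit is also $\E[\log\lambda]=-1$.
\end{proof}

One choice for the diagonal of $\bPhi_N$ is the list of conditional means of $\phi$ over its $N$ quantile cells. Then $\tr\{\bPhi_N\}=4N$, which is $6$~dB above the nominal power. Thus \eqref{eq:main} does not contradict the optimality of isotropic signaling without CSIT. It says that $N$ uncoordinated antennas with fixed, unequal powers have the same capacity curve as $N$ coordinated antennas that know $\bH$.

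In the language of free probability, $T(-z)$ is the $S$-transform of $\phi$. By the characterization in \cite{BV}, Proposition~\ref{prop:T} says that $\phi$ is infinitely divisible for free multiplicative convolution.

\section{Scalar fading and product channels}\label{sec:general}
The necessary condition \eqref{eq:nec} is also sufficient within a broad class of gains. We prove this first, and then show that every product channel whose spectrum reaches the origin belongs to the class.

\subsection{A sharp condition}
A positive function $f$ on $(0,\infty)$ is \emph{hyperbolically completely monotone} (HCM) if, for each fixed value of $\tau_1\tau_2$, the product $f(\tau_1)f(\tau_2)$ is a completely monotone function of $\tau_1+\tau_2$. Bondesson's representation theorem \cite[Ch.~5]{Bondesson}, after logarithmic differentiation, states that $f$ is HCM if and only if
\[
e_f(\tau)\triangleq-\tau f'(\tau)/f(\tau)
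\]
is Pick on $(0,\infty)$. The class is preserved by $\tau\mapsto1/\tau$ and by multiplication by powers of $\tau$. We need one further closure property, also due to Bondesson \cite[p.~68]{Bondesson}.

\begin{lemma}[Tail integral]\label{lem:tail}
Let $k$ be HCM and nonincreasing. If $\psi(\tau)=\int_0^\infty x\,k(\tau+x)\dd x$ is finite for all $\tau>0$, then $\psi$ is HCM.
\end{lemma}
\begin{proof}
Write $e_k\ge0$ in the form \eqref{eq:cbf} and integrate. With $p=\tau_1+\tau_2$ and $q=\tau_1\tau_2$, this gives $k(\tau_1)k(\tau_2)=e^{-B(p,q)}$, where, up to a constant,
\[
B=\alpha_0\log q+\alpha_1p+\int\log\frac{q+rp+r^2}{(1+r)^2}\,\sigma(\mathrm dr).
\]
Both partial derivatives of $B$ are completely monotone on $(0,\infty)^2$, hence so is $e^{-B}$. By Bernstein's theorem in two variables, $e^{-B}=\int e^{-ap-cq}M(\mathrm da,\mathrm dc)$ for a positive measure $M$ on $[0,\infty)^2$.

Insert this representation of $k(\tau_1+x_1)k(\tau_2+x_2)$ into $\psi(\tau_1)\psi(\tau_2)$. Integrate over $x_2$ and substitute $x=(a+c\tau_2)x_1$. This is legitimate because finiteness of $\psi$ excludes an atom of $M$ at the origin. The result is
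\[
\int e^{-ap-cq}\int_0^\infty\frac{xe^{-x}\dd x}{(a^2+acp+c^2q+cx)^2}\,M(\mathrm da,\mathrm dc),
\]
which is completely monotone in $p$ for fixed $q$.
\end{proof}

\begin{proposition}[HCM gains]\label{prop:hcm}
Suppose that $Z=1/\lambda-1/b$ has an HCM density on $(0,\infty)$. Then $\C$ is a Shannon transform if and only if $\PP(\lambda\le t)$ is not $o(t^2)$ as $t\downarrow0$.
\end{proposition}
\begin{proof}
Necessity follows from \eqref{eq:nec}. For sufficiency, let $f$ be the density of $1/Z$ and put $k(\tau)=f(\tau)/\tau$. Both functions are HCM, so $e_k$ is nondecreasing.

Suppose that $e_k(\tau_0)=-\epsilon<0$ for some $\tau_0$. Then $k(\tau)=O(\tau^\epsilon)$ near $0$, so $\PP(1/Z\le\tau)=o(\tau^2)$. This is excluded, since $\lambda\le t$ is equivalent to $1/Z\le t/(1-t/b)$. Hence $k$ is nonincreasing.

By Lemma~\ref{lem:tail}, the function
\[
\psi(\tau)=\E[(1-\tau Z)^+]=\int_0^\infty x\,k(\tau+x)\dd x
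\]
is HCM. As $\psi(0^+)=1$, we have $-\log\psi(\tau)=\int_0^1e_\psi(x\tau)\dd x/x$. This is a limit of positive combinations of Pick functions, so it is Pick. Therefore $h(z)=\log\psi(1/z)$ is Pick too. With $z=\kappa-1/b$, the power constraint in \eqref{eq:wf} becomes
\[
s=\E[(z-Z)^+]=ze^{h(z)}.
\]
Lemma~\ref{lem:inv} shows that $\kappa$ is Pick, and Proposition~\ref{prop:crit} applies.
\end{proof}

Under Nakagami-$m$ fading, $\lambda$ has a gamma density, which is HCM. Here $b=\infty$, and $\PP(\lambda\le t)$ is of order $t^m$. The capacity with optimal power control is therefore a Shannon transform if and only if $m\le2$. Products of independent variables with HCM densities have HCM densities \cite[Ch.~5]{Bondesson}, so the property also holds for Rayleigh fading combined with lognormal or gamma shadowing.

\subsection{Products of Rayleigh matrices}
Consider the multiple-scattering channel $\bH_L\cdots\bH_1$, where $L\ge1$ and the $\bH_i$ are independent $N_i\times N_{i-1}$ Rayleigh matrices. Let the dimensions grow with $N_i/\min_kN_k\to1+a_i<\infty$. Then $a_i\ge0$, and at least one $a_i$ vanishes. After a rescaling, the limiting law of the nonzero eigenvalues has compact support, and $w_1(t)=\E[t/(t-\lambda)]$ satisfies
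\begin{align}\label{eq:R}
R(w_1(t))=t,\qquad R(w)\triangleq\frac{\prod_{i=0}^L(w+a_i)}{w-1}.
\end{align}
This is M\"uller's equation \cite{Muller}, \cite[Eq.~(10)]{Burda}, normalized by the smallest dimension.

The proof below rests on the monotonicity of a boundary argument. That technique is standard for generalized gamma convolutions. It is used in \cite{HSW} to study the positive free stable laws, which include the law of $1/\lambda$ when all factors are square.

\begin{proposition}[Product channels]\label{prop:prod}
The limiting full-CSIT capacity of $\bH_L\cdots\bH_1$ is a Shannon transform if and only if at least two of $a_0,\dots,a_L$ vanish.
\end{proposition}
\begin{proof}
\emph{Step 1: the map $R$.} Suppose the $a_i$ take $d$ distinct values. The function
\[
\frac{R'(w)}{R(w)}=\sum_{i=0}^L\frac1{w+a_i}-\frac1{w-1}
\]
has $d+1$ poles and behaves like $L/w$ at infinity, so it has $d$ finite zeros. Sign changes locate all of them. There is one zero $c_0>1$, and there are $d-1$ zeros $c_k<0$, one between each pair of consecutive points $-a_i$. The directions of these sign changes give
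\begin{align}\label{eq:pf}
\frac{R}{R'}=\frac wL+\text{const}+\frac{r_0}{w-c_0}-\sum_{k=1}^{d-1}\frac{r_k}{w-c_k},
\end{align}
with all $r_k>0$.

Put $b=R(c_0)$. The function $R$ decreases from $0$ to $-\infty$ on $(0,1)$, decreases from $\infty$ to $b$ on $(1,c_0)$, and increases on $(c_0,\infty)$. All its critical values are real. Thus each inverse branch is analytic on $\bbC^+$ and continuous up to the real axis. The branch $w_1$ maps $\bbC^+$ into $\bbC^-$ and tends to $1$ at infinity. It therefore maps $(-\infty,0)$ onto $(0,1)$ and $(b,\infty)$ onto $(1,c_0)$.

\emph{Step 2: one vanishing $a_i$.} Here $R'(0)\ne0$, so $w_1$ is analytic and real near $t=0$, with $w_1(0)=0$. Hence $\lambda$ is bounded away from zero. It is not constant, because $R$ has degree at least two. Condition \eqref{eq:nec} fails.

\emph{Step 3: a second branch.} From now on, at least two $a_i$ vanish. On $\bbC^+$,
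\[
\Log t=\sum_i\Log(w_1+a_i)-\Log(w_1-1),
\]
since the two sides differ by a constant that vanishes as $t\to\jj\infty$. Taking imaginary parts gives $2|\Arg w_1|<|\Arg(w_1-1)|<\pi$. The boundary values thus satisfy $\Re w_1\ge0$. Since $R$ takes no value in $(0,b)$ on $[0,\infty)$, $w_1(t)$ is nonreal for $0<t<b$.

Its conjugate on $(0,b)$ continues to an inverse branch $w_2$ on $\bbC^+$. This branch omits real values, so it maps $\bbC^+$ into $\bbC^+$. The difference $D=w_2-w_1$ then also maps $\bbC^+$ into $\bbC^+$. By Stieltjes inversion, $\lambda$ has support $[0,b]$ and density $|D(t)|/(2\pi t)$.

\emph{Step 4: the boundary argument.} For real $t$, let $\xi(t)=\Arg D(t)/\pi\in[0,1]$. On $(0,b)$ we have $\xi=1/2$. The two branches meet at the simple critical point $c_0$ when $t=b$. Hence $w_2>c_0>w_1$ and $\xi=0$ on $(b,\infty)$.

For $t<0$, $w_1(t)$ is a simple root of $R(w)=t$. So $D(t)\ne0$, and $\xi$ is continuous there. Each branch satisfies $tw'=R(w)/R'(w)$. Except at finitely many $t<0$, \eqref{eq:pf} therefore gives
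\begin{align*}
\frac{tD'}{D}=\frac1L&+\frac{r_0}{(c_0-w_1)(w_2-c_0)}\\
&+\sum_{k=1}^{d-1}\frac{r_k}{(w_1-c_k)(w_2-c_k)}.
\end{align*}
Here $c_k<w_1<c_0$ for $k\ge1$, and $\Im w_2\ge0$. The right side thus has nonpositive imaginary part, so $\xi(-r)$ is nonincreasing in $r>0$. We may write $\xi(-r)=\sigma([0,1/r))$ for almost every $r$, where $\sigma$ is a positive measure on $[0,\infty)$ of mass at most one.

\emph{Step 5: the HCM property.} Since $0<\Im\Log D<\pi$, the Nevanlinna representation \cite{Donoghue} takes the form
\[
\Log D(t)=\text{const}+\int\Big(\frac1{x-t}-\frac{x}{1+x^2}\Big)\xi(x)\dd x.
\]
For $0<t<b$, this gives $|D(t)|=\sqrt{(b-t)/t}\;e^{g(t)}$, where
\[
tg'(t)=\int_0^\infty\frac{t\,\xi(-r)}{(r+t)^2}\dd r=\int\frac{\sigma(\mathrm dx)}{1+xt}.
\]
The density of $Z=1/\lambda-1/b$ at $z=1/t-1/b$ is $\rho(z)=t|D(t)|/(2\pi)$. Using $(b-t)/t=bz$, we obtain
\[
e_\rho(z)=-\frac12+\frac{z}{z+1/b}+\int\frac{z\,\sigma(\mathrm dx)}{z+1/b+x}.
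\]
This is Pick, so $\rho$ is HCM. It is also at most $3/2$, so $\rho(z)\ge\rho(1)z^{-3/2}$ for $z\ge1$. Hence $\PP(\lambda\le t)$ is at least a constant times $\sqrt t$ for small $t$, and Proposition~\ref{prop:hcm} applies.
\end{proof}

For example, a link with $N$ antennas at each end and $2N$ scatterers between them has the property. With $N/2$ scatterers it does not, although the channel matrix is still square.

\section{Two applications}\label{sec:cons}
A capacity that is a Shannon transform has a completely monotone derivative and is analytic off the negative SNR axis. We draw one computational and one operational consequence from the representation.

\subsection{Capacity as a function of the SNR}
Suppose that $\C=\cV_X$, and fix a reference SNR $s_0>0$. We use the usual conformal variable of the slit plane,
\begin{align}
\omega=\frac{\sqrt s-\sqrt{s_0}}{\sqrt s+\sqrt{s_0}}\in(-1,1).
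\end{align}
The moments of $Q=s_0X/(1+s_0X)\in(0,1)$ are available without knowing $X$:
\begin{align}\label{eq:mom}
\E[Q^k]=\frac{(-1)^{k-1}s_0^k}{(k-1)!}\,\C^{(k)}(s_0).
\end{align}
Write $2Q-1=\cos\vartheta$ and $d_k=\E[\cos k\vartheta]$. Since $\cos k\vartheta$ is a Chebyshev polynomial in $2Q-1$, each $d_k$ is an integer combination of $1$ and the first $k$ moments \eqref{eq:mom}. A direct computation gives
\[
\frac{1+sX}{1+s_0X}=1-Q+\frac{s}{s_0}Q=\frac{|1+\omega e^{\jj\vartheta}|^2}{(1-\omega)^2}.
\]
Taking logarithms, expanding in $\omega$, and averaging with $|d_k|\le1$ proves the following.

\begin{proposition}[Series in the SNR]\label{prop:series}
If $\C$ is a Shannon transform, then for every $s>0$,
\begin{align}\label{eq:series}
\C(s)=\C(s_0)-2\log(1-\omega)-2\sum_{k\ge1}\frac{d_k}{k}(-\omega)^k.
\end{align}
Truncating the sum after $n$ terms causes an error of at most $2|\omega|^{n+1}/\big((n+1)(1-|\omega|)\big)$.
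\end{proposition}

For the square channel, the derivatives in \eqref{eq:mom} are elementary functions of the reference angle, because
\[
\C'=t(u),\qquad
\frac{\mathrm d}{\mathrm ds}=\frac{\pi\,t(u)^2}{2(u-\sin u)\sin u}\,\frac{\mathrm d}{\mathrm du}.
\]
The closed form of \cite{AH} at a single angle therefore yields the capacity at any prescribed SNR, with no equation to solve.

\subsection{Ranking shadowing laws}
Let a random large-scale gain $G>0$ multiply the SNR, and let the power constraint hold separately for each value of $G$. The average capacity is then $\E[\C(sG)]$. Following \cite{RT}, write $G_1\le_{\mathrm c}G_2$ if $\cV_{G_1}(s)\le\cV_{G_2}(s)$ for all $s>0$. In words, $G_2$ is at least as good as $G_1$ for a single-antenna link at every SNR.

\begin{proposition}[Order preservation]\label{prop:order}
If $\C$ is a Shannon transform, then $G_1\le_{\mathrm c}G_2$ implies $\E[\C(sG_1)]\le\E[\C(sG_2)]$ for all $s>0$. Otherwise, there are gains $G_1\le_{\mathrm c}G_2$, each taking finitely many values, with $\E[\C(G_1)]>\E[\C(G_2)]$.
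\end{proposition}
\begin{proof}
The first claim is the mixing argument of \cite{RT}. If $\C=\cV_X$, then $\E[\C(sG)]=\E[\cV_G(sX)]$ by Tonelli's theorem.

For the second, let $\mathcal K$ be the convex cone generated by the real constants and the functions $g\mapsto\log(1+xg)$, $x>0$. Use the topology of pointwise convergence on $(0,\infty)$. If $\C$ were in the closure of $\mathcal K$, some sequence $\C_n\in\mathcal K$ would converge to $\C$ at every positive rational. Concavity and the differentiability of $\C$ would give $\C_n'\to\C'$ pointwise. Then $\kappa=\lim1/\C_n'$ would be Pick, contradicting Proposition~\ref{prop:crit}.

By the Hahn--Banach theorem, some finitely supported signed measure is nonpositive on $\mathcal K$ and positive on $\C$. It annihilates the constants, so it is a positive multiple of a difference of two probability laws. Take these as the laws of $G_1$ and $G_2$.
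\end{proof}

Among large Rayleigh channels with full CSIT, the square one is thus the only one that always inherits the single-antenna ranking.

\section{Numerical validation}\label{sec:verify}
As a check on the constants, we compare \eqref{eq:series} with the parametric formula of \cite[Prop.~2]{AH}. No proof depends on this comparison. The reference angle $\theta_0=\pi/6$ gives $s_0=1-3\sqrt3/(2\pi)$, $\C(s_0)\approx0.2551$, and
\[
(d_1,d_2,d_3,d_4)\approx(-0.6540,\ 0.2283,\ -0.0943,\ 0.0323).
\]
Table~\ref{tab:check} shows that four terms give agreement to about $0.002$ nats at four points spanning more than $26$~dB.

\begin{table}[!h]
\centering
\caption{Full-CSIT capacity at $\beta=1$, in nats per antenna}
\label{tab:check}
\begin{tabular}{cccc}
\hline
$\theta_0$ & SNR (dB) & Formula of \cite{AH} & Four terms of \eqref{eq:series}\\
\hline
$\pi/4$ & $-16.5$ & $0.0549$ & $0.0547$\\
$\pi/8$ & $-3.0$ & $0.5013$ & $0.5013$\\
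$\pi/12$ & $2.4$ & $0.9736$ & $0.9738$\\
$\pi/24$ & $10.1$ & $2.0181$ & $2.0201$\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:remarks}
The square ratio is the only one at which the full-CSIT capacity of a large Rayleigh channel is a Shannon transform. At that ratio, the effect of channel knowledge on the whole capacity curve is reproduced exactly by one fixed power profile. Among products of Rayleigh matrices, the capacity is a Shannon transform precisely when the nonzero spectrum reaches the origin.

The matrix results concern the large-antenna limit, and we make no claim for finite arrays. The fixed profile was constructed only for a single square matrix. For products we obtained an equivalent spectrum, and whether a fixed covariance on the same channel realizes it remains open. Correlated and Rician square channels are also open, and Proposition~\ref{prop:crit} reduces each of them to a question about its water level.

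\begin{thebibliography}{99}
\bibitem{TV} A.~M. Tulino and S.~Verd\'u, ``Random matrix theory and wireless communications,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~1, no.~1, 2004.
\bibitem{Telatar} E.~Telatar, ``Capacity of multi-antenna Gaussian channels,'' \emph{Eur. Trans. Telecommun.}, vol.~10, no.~6, 1999.
\bibitem{GV} A.~J. Goldsmith and P.~P. Varaiya, ``Capacity of fading channels with channel side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~6, 1997.
\bibitem{AH} M.~Akrout and R.~W. Heath, Jr., ``A finite-SNR closed form for the full-CSI capacity of the square Mar\v{c}enko--Pastur MIMO channel,'' arXiv:2609.03356, 2026.
\bibitem{Dai} W.~Dai, Y.~Liu, V.~K.~N. Lau, and B.~Rider, ``On the information rate of MIMO systems with finite rate channel state feedback using beamforming and power on/off strategy,'' arXiv:cs/0603040, 2006.
\bibitem{RT} A.~Rajan and C.~Tepedelenlio\u{g}lu, ``Stochastic ordering of fading channels through the Shannon transform,'' arXiv:1302.5383, 2013.
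\bibitem{BV} H.~Bercovici and D.~Voiculescu, ``Free convolution of measures with unbounded support,'' \emph{Indiana Univ. Math. J.}, vol.~42, no.~3, 1993.
\bibitem{Uchiyama} M.~Uchiyama, ``A new majorization between functions, polynomials, and operator inequalities II,'' \emph{J. Math. Soc. Japan}, vol.~60, 2008.
\bibitem{Bondesson} L.~Bondesson, \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}, Lecture Notes in Statistics 76. Springer, 1992.
\bibitem{Donoghue} W.~F. Donoghue, \emph{Monotone Matrix Functions and Analytic Continuation}. Springer, 1974.
\bibitem{SSV} R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek, \emph{Bernstein Functions: Theory and Applications}, 2nd~ed. De Gruyter, 2012.
\bibitem{SB} J.~W. Silverstein and Z.~D. Bai, ``On the empirical distribution of eigenvalues of a class of large dimensional random matrices,'' \emph{J. Multivariate Anal.}, vol.~54, no.~2, 1995.
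\bibitem{Muller} R.~R. M\"uller, ``On the asymptotic eigenvalue distribution of concatenated vector-valued fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~7, 2002.
\bibitem{Burda} Z.~Burda, A.~Jarosz, G.~Livan, M.~A. Nowak, and A.~Swiech, ``Eigenvalues and singular values of products of rectangular Gaussian random matrices,'' arXiv:1007.3594, 2010.
\bibitem{HSW} T.~Hasebe, T.~Simon, and M.~Wang, ``Some properties of the free stable distributions,'' arXiv:1805.01133, 2018.
\end{thebibliography}

\end{document}
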